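# Each Unscreened Point Costs One Derivative in Trust Region Algorithms with Gaussian and Multiquadric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free algorithm ORBIT interpolates on a well-poised simplex and at up to $q$ further points. The convergence theory of Wild and Shoemaker requires these points to pass a screening test. We determine how smooth the objective must be for the test to be dropped when the radial function is a Gaussian, a multiquadric or an inverse multiquadric. If the objective is $C^q$ with a bounded level set, then the unscreened algorithm converges to first-order critical points, wherever the extra points lie. This is sharp for all dimensions $n\ge2$ and all $q\ge2$: there is a strongly convex $C^{q-1,1}$ objective on which, for suitable initial data and admissible choices of points and steps, the algorithm never leaves a noncritical point. For $n=2$, $q=3$ and a small radius expansion factor, failure also occurs when the newest points are used and the subproblems are solved exactly.

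## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$
when only values of $f$ are available. The ORBIT algorithm [14] treats (1.1) by a trust region method with radial basis function (RBF) models. Wild and Shoemaker [15] proved that it converges to first-order critical points when $\nabla f$ is Lipschitz continuous.

An ORBIT model interpolates at up to $p_{\max}=n+1+q$ points, chosen in two stages. The first $n+1$ form a well-poised simplex. Each remaining point $y$ must pass a test $\tau(y)\ge\theta_2>0$ on a Cholesky pivot, which we call *screening*. Screening supplies the Hessian bound [15, Theorem 4.5] on which the proof rests. It also has a cost. The threshold $\theta_2$ is fixed, so as the trust region shrinks the test discards the nearby values that carry local curvature information.

We ask how far the theorem of [15] extends to $\theta_2=0$. We treat the Gaussian, multiquadric and inverse multiquadric families, that is, all entries of [15, Table 4.1] except $r^\beta$. For $n\ge2$, $q\ge2$ and objectives with a bounded level set, the answer is as follows.

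| Objective | Worst-case model Hessian at radius $\Delta$ | Unscreened ORBIT |
|---|---|---|
| $C^{q,1}$ | $O(1)$ | converges, with fully linear certified models |
| $C^{q}$ | $o(1/\Delta)$ | converges |
| $C^{q-1,1}$ | of order $1/\Delta$ | can stall at a noncritical point |

The first two rows also hold for $q=1$. Thus, for objectives with a Lipschitz gradient, one unscreened point is safe and two are not. The choice $p_{\max}=2n+1$ tested in [15] requires $n$ continuous derivatives. All results concern exact arithmetic.

The screened construction has been carried into later algorithms [1]. The kernel trust region analysis in [12] uses a native space norm of $f$ to control the models, and bounds for minimum norm quadratic models depend on the geometry of the whole sample set [2]. Scheinberg and Toint [11] showed that polynomial models cannot dispense with geometry steps altogether. Our examples keep all geometry steps, and it is the additional data that spoil the model. Yarotsky [16] found a different failure of Gaussian kernels, in global optimization; see also [6].

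On the approximation side, it is known that flat RBF interpolants can diverge on collinear points [4, 5] and that coalescing points lead to Hermite–Birkhoff problems [10]. Lemma 4.1 is a limit of this kind. Comparison with a band-limited interpolant is a known way to treat functions outside the native space, giving estimates that depend on the separation of the points [9]. We combine it with Kergin interpolation [7, 8] to remove that dependence.

In Section 2 we bound the models independently of the extra points, and in Section 3 we deduce convergence. In Section 4 we show that the smoothness assumption is sharp, and we bound the necessary size of $\theta_2$ from below. That construction uses the choices which [15] leaves to the implementation. Section 5 gives an example with standard choices.

## 2 Interpolation Models

### 2.1 Notation

We write $x=(\chi_1,\dots,\chi_n)$ for components, $e_l$ for coordinate vectors, and $\partial_l$ for partial derivatives. Norms of vectors are Euclidean. A function is $C^{j,1}$ if its derivatives of order $j$ are locally Lipschitz. For a polynomial $P$, $|P|$ is the largest modulus of its coefficients. Throughout, $q=p_{\max}-n-1\ge1$. Constants $C,c>0$ may change from line to line, and they never depend on the radius or on the iteration.

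### 2.2 Smooth Radial Functions

We make the following assumption on the radial function $\phi$.

**(Aφ)** The function $\Phi(x)=\phi(\|x\|)$ is $C^\infty$. There is a radial function $S$, continuous and positive on $\mathbb R^n\setminus\{0\}$, such that $\int\|u\|^jS(u)\,du<\infty$ for all $j\ge4$ and
$$\partial\Phi(x)=\int\partial_x\big(e^{iu^Tx}\big)S(u)\,du$$
for every partial derivative $\partial$ of order four.

For the Gaussian, $S$ is a Gaussian. For $\pm(\gamma^2+r^2)^b$, with $b<2$, $b\ne0,1$ and the sign of $\Gamma(-b)$, we have
$$\partial\Phi(x)=|\Gamma(-b)|^{-1}\int_0^\infty \partial\big(e^{-t\|x\|^2}\big)e^{-t\gamma^2}t^{-b-1}dt .$$
Here $S$ is a positive mixture of Gaussians. Its $j$th moment is a multiple of $\int_0^\infty t^{j/2-b-1}e^{-t\gamma^2}dt$, which is finite for $j\ge4$. Hence all the families named in Section 1 satisfy (Aφ).

Let $V$ be the space of real finite linear combinations of point values and point derivatives that annihilate affine functions. For $\lambda\in V$ put $\hat\lambda(u)=\lambda(e^{iu^T\cdot})$. By Taylor's formula, $\lambda(g)$ depends on $g$ through a compactly supported distribution applied to $\nabla^2g$. Hence (Aφ) gives
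$$\langle\lambda,\nu\rangle:=\lambda^x\nu^y\Phi(x-y)=\int\hat\lambda\,\overline{\hat\nu}\,S\,du .\tag{2.1}$$
This is a translation invariant inner product on $V$, familiar from native space theory [13]. We denote its norm by $\|\cdot\|_\phi$.

Let $\mathcal Y$ be a finite set containing $n+1$ affinely independent points, and let $V_{\mathcal Y}\subset V$ consist of the combinations of values on $\mathcal Y$. The RBF interpolant with a linear tail is $m=\lambda^y\Phi(\cdot-y)+{}$affine, with $\lambda\in V_{\mathcal Y}$. Since $\nu(m)=\langle\lambda,\nu\rangle$ for all $\nu\in V$, the coefficient functional $\lambda$ is determined by
$$\langle\lambda,\nu\rangle=\nu(f)\qquad(\nu\in V_{\mathcal Y}).\tag{2.2}$$
Taking for $\nu$ a second derivative at a point, we also obtain
$$\sup_x\|\nabla^2m(x)\|\le C\|\lambda\|_\phi .\tag{2.3}$$

**Lemma 2.1.** *For each $R>0$ there is a smooth function $W$, with $W(0)=1$ and $W\ge\frac12$ on $\{\|x\|\le R\}$, having the following property. If $P$ is a polynomial of degree at most $q+1$ and $m$ interpolates $WP$ on $\mathcal Y$, then $\sup\|\nabla^2m\|\le C|P|$, where $C$ is independent of $\mathcal Y$.*

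*Proof.* Let $\psi\ge0$ be smooth and even, with integral one and compact support in $\{0<\|u\|<1/R\}$. Put $W(x)=\int e^{iu^Tx}\psi(u)\,du$. Then $W\ge\cos1$ on the ball. Integration by parts gives $\lambda(WP)=\int\hat\lambda\,P(i\nabla)\psi\,du$. Since $S$ is bounded below on the support of $\psi$, (2.1) and (2.2) yield
$$\|\lambda\|_\phi^2=\lambda(WP)\le C|P|\,\|\lambda\|_\phi .$$
Now apply (2.3). □

### 2.3 Models without Screening

Algorithm 1 restates the model construction of [15], with constants $\theta_4\ge\theta_3\ge1$ and $0<\theta_1<1/\theta_3$. The *bank* is the set of points at which $f$ has been evaluated. Points are written as displacements $y$ from the center. A displacement *passes* if
$$\operatorname{dist}(y,\operatorname{span}\mathcal Y)\ge\theta_1\max\{\theta_3\Delta,\|y\|\}.\tag{2.4}$$
For $\|y\|\le\theta_3\Delta$ this is the pivot test of ORBIT. The scaling for more distant points is not specified in [15], and (2.4) is our convention.

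> **Algorithm 1** (model with center $x$ and radius $\Delta\le\Delta_{\max}$). Start with $\mathcal Y=\{0\}$.
>
> **1.1.** Scan the bank points with $\|y\|\le\theta_3\Delta$, adding each one that passes. If $|\mathcal Y|=n+1$, the model is *certified*. Otherwise save a unit vector $z\perp\operatorname{span}\mathcal Y$ as the model-improving direction.
>
> **1.2.** If $|\mathcal Y|<n+1$, continue the scan over $\|y\|\le\theta_4\Delta_{\max}$. If necessary, complete $\mathcal Y$ by evaluating $f$ at distance $\Delta$ along an orthonormal basis of $(\operatorname{span}\mathcal Y)^\perp$.
>
> **1.3.** Scan the other bank points with $\|y\|\le\theta_4\Delta_{\max}$, adding them until $|\mathcal Y|=p_{\max}$ or none remain. Interpolate $f$ on $x+\mathcal Y$.

The scanning orders are arbitrary. We call the first $n+1$ points the *simplex*. In [15], Step 1.3 also requires $\tau(y)\ge\theta_2$. Here $\tau(y)$ is the last diagonal entry of the Cholesky factor of the form (2.1) on $V_{\mathcal Y\cup\{y\}}$, written in a basis whose coefficient vectors are orthonormal.

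Repeatedly evaluating $f(x+\Delta z)$ and rebuilding the model achieves certification in finitely many steps. Indeed, every bank point in range of Step 1.1 is within $\theta_1\theta_3\Delta$ of the span found there. The points $\Delta z$ are therefore at least $(1-\theta_1\theta_3)\Delta$ apart, and they lie on a fixed sphere.

**Theorem 2.2.** *Assume (Aφ) and $f\in C^q(\mathbb R^n)$, and let the center $x$ range over a bounded set. Let $\Omega$ be a closed ball containing all points within $\theta_4\Delta_{\max}$ of that set, and let $\omega$ be the modulus of continuity of $D^qf$ on $\Omega$. There is a constant $C$ such that, with $e(\Delta)=C(\Delta+\omega(\Delta))$, every model from Algorithm 1 satisfies*
$$\sup\|\nabla^2m\|\le e(\Delta)/\Delta .\tag{2.5}$$
*Every certified model also satisfies, for $\|s\|\le\Delta$,*
$$\|\nabla f(x+s)-\nabla m(x+s)\|\le e(\Delta),\qquad|f(x+s)-m(x+s)|\le\Delta e(\Delta).\tag{2.6}$$

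*Proof.* Translate the center to $0$. Let $y_0=0,y_1,\dots,y_n$ be the simplex and $z_1,\dots,z_q$ the extra points, padded with zeros if there are fewer than $q$. Put $\varrho_i=\max\{\theta_3\Delta,\|y_i\|\}$. By (2.4), the matrix with columns $y_i/\varrho_i$ has columns of norm at most one and determinant at least $\theta_1^n$ in modulus. Hence the linear functions $\ell_1,\dots,\ell_n$ with $\ell_i(y_j)=\delta_{ij}$ satisfy
$$\|\nabla\ell_i\|\le C/\varrho_i .\tag{2.7}$$

Take $W$ from Lemma 2.1 with $R=\theta_4\Delta_{\max}$, and let $F=f/W$ on the ball of radius $R$. The derivatives of $F$ up to order $q$ are bounded, and $D^qF$ has modulus of continuity at most $C(t+\omega(t))$.

Write $\int_{[a_0,\dots,a_k]}g$ for the integral of $g(a_0+\sum_jt_j(a_j-a_0))$ over $\{t_j\ge0,\ \sum_{j=1}^kt_j\le1\}$. Define the polynomials
$$T(x)=\sum_{k=0}^{q-1}\int_{[z_1,\dots,z_{k+1}]}D^kF\,[x-z_1,\dots,x-z_k],\qquad R_i(x)=\int_{[z_1,\dots,z_q,y_i]}D^qF\,[x-z_1,\dots,x-z_q].$$
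By Micchelli's formula [8], $T+R_i$ is the Kergin interpolant of $F$ at $z_1,\dots,z_q,y_i$. In particular it agrees with $F$ at these points. It follows that
$$P=T+R_0+\sum_{i=1}^n\ell_i\,(R_i-R_0)$$
agrees with $F$ on all of $\mathcal Y$ and has degree at most $q+1$.

The formulas give $|T|+|R_0|\le C$ and $|R_i-R_0|\le C(\varrho_i+\omega(\varrho_i))$. Subadditivity of $\omega$ gives $\omega(\varrho_i)/\varrho_i\le2\omega(\Delta)/\Delta$. With (2.7) we obtain $|P|\le C(1+\omega(\Delta)/\Delta)$. Since $WP=f$ on $\mathcal Y$, Lemma 2.1 proves (2.5).

Now let $m$ be certified. By (2.5), the gradient of $f-m$ varies by at most $C(\Delta+\omega(\Delta))$ on the ball of radius $\theta_3\Delta$. Since $f-m$ vanishes on the simplex,
$$|y_i^T\nabla(f-m)(0)|\le C\Delta(\Delta+\omega(\Delta)).$$
Using (2.7) and enlarging the constant in $e$, we get the first bound in (2.6). The second follows by integration. □

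If $f\in C^{q,1}$, then $e(\Delta)=O(\Delta)$. In that case the Hessians are bounded and certified models are fully linear, so the assumptions on the models in [15] hold without screening.

## 3 Derivative-Free Trust Region Methods

The parameters are $0\le\eta_0<\eta_1<1$, $0<\gamma_0<1<\gamma_1$, $0<\Delta_0\le\Delta_{\max}$, $\epsilon>0$, $\mu>\beta>0$ and $\alpha,\kappa_d\in(0,1)$. Write $g_k=\|\nabla m_k(x_k)\|$, and let $\kappa_k$ be the maximum of $\|\nabla^2m_k\|$ on the trust region. Steps must satisfy $\|s_k\|\le\Delta_k$ and
$$m_k(x_k)-m_k(x_k+s_k)\ge\frac{\kappa_d}2\,g_k\min\Big\{\frac{g_k}{\kappa_k},\Delta_k\Big\}.\tag{3.1}$$
This is [15, (3.7)] with the smallest Hessian bound valid for $m_k$. Such steps exist by [15, Lemma 3.1].

> **Algorithm 2** (iteration $k$). Build $m_k$ with center $x_k$ and radius $\Delta_k$.
>
> **2.1.** Enter this *criticality step* if $g_k\le\epsilon$ and either $m_k$ is uncertified or $\Delta_k>\mu g_k$. Certify $m_k$ at radius $\tilde\Delta=\Delta_k$. While $\tilde\Delta>\mu g_k$, replace $\tilde\Delta$ by $\alpha\tilde\Delta$ and certify at that radius. Then set $\Delta_k\leftarrow\min\{\Delta_k,\max\{\tilde\Delta,\beta g_k\}\}$.
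>
> **2.2.** Choose $s_k$ satisfying (3.1). Let $\rho_k$ be the ratio of actual to predicted decrease.
>
> **2.3.** If $\rho_k\ge\eta_1$, the iteration is *successful*. Accept the step. The radius becomes $\min\{\gamma_1\Delta_k,\Delta_{\max}\}$ if $\Delta_k<\beta g_k$ and is otherwise unchanged.
>
> **2.4.** If $\rho_k<\eta_1$ and $m_k$ is certified, multiply the radius by $\gamma_0$. Accept the step only if $\rho_k>\eta_0$.
>
> **2.5.** If $\rho_k<\eta_1$ and $m_k$ is uncertified, keep the center and radius, and evaluate $f(x_k+\Delta_kz)$.

The outer minimum in Step 2.1 is taken from [3] and is not printed in [15]. Our counterexamples never enter that step. We call Algorithms 1 and 2 together *unscreened ORBIT*.

**Theorem 3.1.** *Assume (Aφ). Let $f\in C^q(\mathbb R^n)$, with $\{f\le f(x_0)\}$ bounded. In every run of unscreened ORBIT, either the loop in Step 2.1 is infinite at some $x_k$ with $\nabla f(x_k)=0$, or $\lim_{k\to\infty}\nabla f(x_k)=0$.*

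*Proof.* We adapt the argument of [3] to the weaker bounds of Theorem 2.2. The values $f(x_k)$ are nonincreasing, so that theorem applies to all models. Put $\bar e(t)=e(t)+t/\mu$. Whenever the loop in Step 2.1 rejects a radius $\tilde\Delta$, (2.6) gives
$$\|\nabla f(x_k)\|\le\bar e(\tilde\Delta).\tag{3.2}$$
An infinite loop therefore implies $\nabla f(x_k)=0$. Suppose that all loops are finite. After Step 2.1 we have $g_k\ge\min\{\epsilon,\Delta_k/\mu\}$, and $g_k>\epsilon$ if $m_k$ is uncertified.

We first show that $\Delta_k\to0$. Let $\tilde\Delta_k\le\Delta_k$ be the radius for which $m_k$ was built. If $\tilde\Delta_k<\Delta_k$, then (2.6) and (3.2) give
$$\Delta_k\le\beta g_k\le2\beta\bar e(\tilde\Delta_k/\alpha).$$
Thus, for each $\delta>0$, $\tilde\Delta_k$ is bounded away from zero on the iterations with $\Delta_k\ge\delta$. By (2.5) and (3.1), so is the predicted decrease. Only finitely many of these iterations can therefore be successful.

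The radius grows only at successful iterations, and by a factor at most $\gamma_1$. So $\Delta_k\to0$ if there are infinitely many successes. Otherwise, finite certification forces infinitely many executions of Step 2.4, and again $\Delta_k\to0$.

Now fix $\epsilon_0>0$, and consider large $k$ with $\|\nabla f(x_k)\|\ge\epsilon_0$. By (3.2), Step 2.1 does not change the radius. We have $g_k\ge c_1:=\min\{\epsilon,\epsilon_0/2\}$ and $\kappa_k\Delta_k\le e(\Delta_k)\le c_1$. The predicted decrease is thus at least $\kappa_dc_1\Delta_k/2$. If $m_k$ is certified, (2.6) shows that the iteration is successful. Whether or not it is certified,
$$\Delta_{k+1}\ge\Delta_k,\qquad f(x_k)-f(x_{k+1})\ge\tfrac12\eta_1\kappa_dc_1\|x_{k+1}-x_k\|.$$

The first inequality and $\Delta_k\to0$ imply that $\|\nabla f(x_l)\|<\epsilon_0$ for infinitely many $l$. If $l$ is the first such index after $k$, the second gives $\|x_l-x_k\|\le C(f(x_k)-f(x_l))$, which tends to zero as $k\to\infty$. Uniform continuity of $\nabla f$ on the level set yields $\limsup\|\nabla f(x_k)\|\le\epsilon_0$. □

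## 4 Sharpness of the Smoothness Assumption

On $q+2$ nearly collinear points with spacing of order $h$, a $C^{q-1,1}$ function can have a divided difference of order $q+1$ as large as $1/h$. We show that the RBF model can convert this into curvature of the same size *across* the line.

### 4.1 Nearly Collinear Points

Let $n,q\ge2$. Along a sequence $h\to0$, consider interpolation sets consisting of $p_0=0$ and
$$p_i=h\xi_ie_1+h^q\zeta_ie_2\ \ (1\le i\le q+1),\qquad y_2=h(\sigma_1e_1+\sigma_2e_2),\qquad y_l=h\sigma_le_l\ \ (3\le l\le n).\tag{4.1}$$
The data are the values of $F+G$, where $F$ is a fixed polynomial of degree at most two, $G(p_i)=h^qd_i$ for $0\le i\le q+1$, and $G(y_l)=0$.

The numbers $\xi_i,\zeta_i,\sigma_l,d_i$ may depend on $h$. We assume that they converge, and we use the same symbols for their limits. Set $\xi_0=\zeta_0=0$. We require that the limits $\xi_i$ be distinct, that $\sigma_2,\dots,\sigma_n\ne0$, and that either $\sigma_1\to0$ or all $\zeta_i$ vanish identically. Let $[d]$ denote the divided difference of order $q+1$ of the values $d_i$ at the nodes $\xi_i$, and similarly for other sequences.

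Regard derivatives at the origin as elements of $V$. Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}\{\partial_1^2,\dots,\partial_1^q\}$. Define
$$\nu=\frac{\partial_1^{q+1}}{(q+1)!}+[\xi\zeta]\,\partial_1\partial_2-\frac{\sigma_2}2[\zeta]\,\partial_2^2,\qquad\kappa=\frac{\langle\Pi\partial_1^{q+1},\partial_2^2\rangle}{(q+1)!},\qquad s_l=\langle\Pi\partial_2^2,\Pi\partial_l^2\rangle .$$
Then $\Pi\nu\ne0$ and $s_2>0$. By symmetry and the Cauchy–Schwarz inequality, $|s_l|\le s_2$ for $l\ge2$.

**Lemma 4.1.** *Assume (Aφ). The rescaled interpolants $M_h(x)=(m(hx)-m(0))/h$ converge in $C^2$ on bounded sets to*
$$M(x)=\nabla F(0)^Tx+H_{12}\chi_1\chi_2+\frac12\sum_{l=2}^nH_{ll}\,\chi_l(\chi_l-\sigma_l),\tag{4.2}$$
*where*
$$H_{12}=\frac{[d]\,[\xi\zeta]\,\|\partial_1\partial_2\|_\phi^2}{\|\Pi\nu\|_\phi^2},\qquad H_{ll}=\frac{[d]\big(\kappa-\frac12\sigma_2[\zeta]s_l\big)}{\|\Pi\nu\|_\phi^2}.\tag{4.3}$$

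*Proof.* For $2\le k\le q+1$, let $A_kg$ be $h^{-k}$ times the divided difference of $g(p_0),\dots,g(p_k)$ at $\xi_0,\dots,\xi_k$. Let $Eg$ be the coefficient of $\chi_2$ in the affine function of $(\chi_1,\chi_2)$ that interpolates $g$ at $0,p_1,y_2$. The $q$ functionals
$$\nu_k=A_k-A_k(\chi_2)E$$
belong to $V_{\mathcal Y}$, which has dimension $q$. Note that $A_k(\chi_2)=O(h^{q-k})$.

For smooth $g$, Taylor's formula and $2q\ge q+2$ give
$$g(p_i)=g(h\xi_ie_1)+h^q\zeta_i\partial_2g(0)+h^{q+1}\xi_i\zeta_i\partial_1\partial_2g(0)+O(h^{q+2}).$$
Also $Eg=\partial_2g(0)+O(h)$. If $\sigma_1\to0$, then more precisely
$$Eg=\partial_2g(0)+\tfrac12h\sigma_2\partial_2^2g(0)+o(h).$$
It follows that
$$\nu_k\to\partial_1^k/k!\quad(k\le q),\qquad\nu_{q+1}\to\nu .$$
The errors involve only derivatives of $g$ of orders $2$ through $q+2$. For $g=e^{iu^T\cdot}$ they are $o(1)(\|u\|^2+\|u\|^{q+2})$, uniformly in $u$. By (2.1), the convergence therefore holds in $\|\cdot\|_\phi$. The limits are linearly independent, so the $\nu_k$ form a basis for small $h$, and their Gram matrices converge to a nonsingular matrix.

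We have $\nu_k(F)=O(1)$, $A_kG=O(h^{q-k})$ and $EG=O(h^{q-1})$. Hence $h\nu_k(F+G)$ tends to $0$ for $k\le q$ and to $[d]$ for $k=q+1$. By (2.2),
$$h\lambda\to[d]\,\Pi\nu/\|\Pi\nu\|_\phi^2 .$$

Second derivative functionals depend continuously on their base point in $\|\cdot\|_\phi$. Thus $\nabla^2M_h$ converges, uniformly on bounded sets, to the matrix with entries
$$H_{ab}=[d]\,\langle\Pi\nu,\partial_a\partial_b\rangle/\|\Pi\nu\|_\phi^2 .$$
The definition of $\Pi$ gives $H_{11}=0$. Since $S$ is radial, parity gives (4.3) and shows that all other off-diagonal entries vanish.

Finally, $M_h(0)=0$, and the values of $M_h$ at $p_1/h,y_2/h,\dots,y_n/h$ converge to those of $\nabla F(0)^Tx$. This determines the affine part of the limit. As $H_{12}\sigma_1=0$, the result is (4.2). □

### 4.2 A Run That Never Moves

**Theorem 4.2.** *Let $n\ge2$ and $q\ge2$, assume (Aφ), and fix any admissible values of the parameters other than $\Delta_0$. There is a strongly convex $f\in C^{q-1,1}(\mathbb R^n)$, with Lipschitz gradient and $\nabla f(0)=e_2$, having the following property. For a suitable $\Delta_0$, finite initial bank, scanning orders, model-improving directions and steps satisfying (3.1), unscreened ORBIT has*
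$$x_k=0\ \text{ for all }k,\qquad\Delta_k\to0 .$$
*The criticality step is never entered. In every certified model, the $n$ displacements of the simplex are mutually orthogonal.*

*Proof.* **The points.** Let $N\ge1$ be the least integer with $\theta_3\gamma_0^N<1$. Put $r=\gamma_0^N$ and $h_j=r^j$, and choose $L\ge1$ with $\gamma_0^L\le\frac12$. Positive constants $t,T,B$ will be fixed below. For $j\ge j_0$ define small angles $\vartheta_j$ by
$$\sin\vartheta_j=(T+(-1)^jt)h_j^{q-1},$$
where $j_0\ge0$ is so large that $|\vartheta_j|\le0.1$. Set
$$a_j=h_j(\cos\vartheta_j\,e_1+\sin\vartheta_j\,e_2),\qquad w_j=-\sin\vartheta_j\,e_1+\cos\vartheta_j\,e_2,\qquad v_i=\gamma_0^i\,w_{\lfloor i/N\rfloor}.$$
A positive multiple of some $w_j$ will be called *vertical*.

**The objective.** Let $\psi$ be smooth, with $\psi(0)=1$ and support in the ball of radius $(1-r)/4$. Put
$$G(x)=-B\sum_{j\ge j_0}(-1)^jh_j^q\,\psi\Big(\frac{x-a_j}{h_j}\Big),\qquad f(x)=\chi_2+K\|x\|^2+G(x).\tag{4.4}$$
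The summands have disjoint supports and uniformly bounded $C^q$ norms, and their $C^{q-1}$ norms are summable. Hence $G\in C^{q-1,1}$, $\nabla G$ is Lipschitz, and $\nabla G(0)=0$. Choosing $K$ large makes $f$ strongly convex.

The function $G$ vanishes at $0$, at vertical points, and on the axes $e_3,\dots,e_n$. In particular $f>f(0)$ at every vertical point, so every vertical trial step has $\rho_k<0$ and is rejected.

**The run.** *Stage $i$* consists of the iterations with $\Delta_k=\gamma_0^i$. Write $j=\lfloor i/N\rfloor$. The trial step is $v_{i+L}$ when the model is certified. Otherwise it is any $\varrho v_{i+L}$ with $\frac12\le\varrho<1$. We verify (3.1), and that $g_k>\epsilon$, in the last part of the proof.

Start at stage $i=Nj_1$ with $j_1$ large. The initial bank consists of $0$, the points $a_{j_1-q-1},\dots,a_{j_1-1}$, the points $h_{j_1-1}e_l$ for $l\ge3$, and $v_i,\dots,v_{i+L-1}$. The choice of trial steps ensures that $v_i$ is in the bank at the start of every stage $i$. We always scan $v_i$ first in Step 1.1. It passes because $\theta_1\theta_3<1$.

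Suppose that $i=Nj$. Since $h_{j-1}>\theta_3h_j$, all nonzero points in range of Step 1.1 are initially vertical. Those other than $v_i$ lie within $o(h_j)$ of the span of $v_i$, so they do not pass. We choose the model-improving directions $e_3,\dots,e_n,a_j/h_j$, in that order. Each is exactly orthogonal to the points already selected.

In each of the resulting $n-1$ uncertified iterations, Step 1.1 selects $v_i$ and the points $h_je_l$ created so far. Step 1.2 completes the simplex with the missing $h_{j-1}e_l$ and with $a_{j-1}$. These pass (2.4) for large $j$, because the selected directions tend to distinct coordinate directions. The next iteration is certified, with simplex
$$0,\ v_i,\ h_je_3,\dots,h_je_n,\ a_j .\tag{4.5}$$
It fails, and stage $i+1$ begins.

Suppose instead that $Nj<i<N(j+1)$. Minimality of $N$ gives $h_j\le\theta_3\gamma_0^i$. So (4.5) is a certified simplex immediately, and the stage has one iteration.

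In every iteration the simplex contains exactly one point $a_J$, with $J\in\{j-1,j\}$. In Step 1.3 we select $a_{J-1},\dots,a_{J-q}$. These are in range when $j_1$ is large.

**The constants.** With $h=h_J$ and $p_l=a_{J+1-l}$, every interpolation set has the form (4.1). In the limit,
$$\xi_l=r^{1-l},\qquad\zeta_l=\big(T+(-1)^{J+l-1}t\big)\xi_l^q,\qquad d_l=-B(-1)^{J+l-1}\xi_l^q\qquad(1\le l\le q+1),$$
and $d_0=\sigma_1=0$. The numbers $\sigma_2,\dots,\sigma_n$ belong to $\{1,\gamma_0,\dots,\gamma_0^N\}$, and the rescaled trust region radius is $\sigma_2$. Only finitely many limiting configurations occur.

Put $S_0=[(-1)^{l-1}\xi_l^q]$ and $S_1=[(-1)^{l-1}\xi_l^{q+1}]$. The weights of a divided difference at increasing nodes alternate in sign, so $S_0\ne0$. Since $[\xi^q]=0$ and $[\xi^{q+1}]=1$,
$$[\zeta]=(-1)^JtS_0,\qquad[\xi\zeta]=T+(-1)^JtS_1,\qquad[d]=-(-1)^JBS_0 .$$
By (4.3),
$$H_{ll}=B\big(\tfrac12\sigma_2tS_0^2s_l-(-1)^JS_0\kappa\big)\big/\|\Pi\nu\|_\phi^2 .$$

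We make three choices, each valid for all limiting configurations.

1. Choose $t$ with $rtS_0^2s_2\ge4|S_0\kappa|$. Then $H_{22}>0$ and $|H_{ll}|\le3H_{22}$.
2. The ratio $|H_{12}|/H_{22}$ is independent of $B$ and tends to infinity with $T$. Choose $T$ so that it exceeds $18n/(\gamma_0^Lr^2)$.
3. Choose $B$ so that $\sigma_2H_{22}\ge8\max\{1,\epsilon\}$.

Now (4.2), with $\nabla F(0)=e_2$, gives
$$3\epsilon\le\|\nabla M(0)\|\le\tfrac32\sqrt n\,H_{22}.$$
The rescaled trial steps accumulate only at points $\varrho e_2$ with $\frac12\gamma_0^L\sigma_2\le\varrho\le\frac12\sigma_2$. At such a point the predicted decrease is
$$-M(\varrho e_2)=\varrho\big(\tfrac12H_{22}(\sigma_2-\varrho)-1\big)\ge\frac{\gamma_0^Lr^2}{16}H_{22}.$$
The rescaled right-hand side of (3.1) has limit at most
$$\frac{\|\nabla M(0)\|^2}{2|H_{12}|}\le\frac{9nH_{22}^2}{8|H_{12}|}<\frac{\gamma_0^Lr^2}{16}H_{22}.$$
By Lemma 4.1, if $j_1$ is large then (3.1) and $g_k>\epsilon$ hold at every iteration. The run is therefore admissible. □

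For $n=2$ we have $\nabla M(0)=(1-\frac12\sigma_2H_{22})e_2$. The gradient of a certified model thus points, in the limit, in the direction opposite to $\nabla f(0)$.

### 4.3 The Size of the Threshold

The same construction shows that a small positive threshold does not suffice if it decays too quickly with the radius. It also bounds from below the constant in [15, Theorem 4.5].

**Corollary 4.3.** *Under the assumptions of Theorem 4.2 there is $c>0$ with the following properties.*

1. *Theorem 4.2 remains true if Step 1.3 imposes the test $\tau(y)\ge c\Delta_k^{q+1}$.*
2. *There is a fixed $f$, with Lipschitz gradient and bounded level sets, such that for every small $\theta_2>0$ some certified model centered at $0$ passes the test $\tau(y)\ge\theta_2$ and has*
$$\|\nabla^2m(0)\|\ge c\,\theta_2^{-(q-1)/(q+1)} .$$

*Proof.* The functionals $\nu_k$ in Lemma 4.1 have coefficients $O(h^{-q-1})$, and their Gram matrices are uniformly positive definite. Hence every element of $V_{\mathcal Y}$ whose coefficient vector has unit length has $\phi$-norm at least $ch^{q+1}$. The same is true on subsets of $\mathcal Y$. A squared Cholesky pivot is at least the smallest eigenvalue, so all extra points have $\tau(y)\ge ch^{q+1}$. This proves the first claim.

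For the second, replace $h_j^q$ by $h_j^2$ in (4.4). The gradient remains Lipschitz. The perturbation of the data is now $h^{2-q}\cdot h^qd_l$, with $d_l=\pm B(-1)^{l-1}\xi_l^2$, and again $[d]\ne0$. By linearity and Lemma 4.1, the certified models above have $\|\nabla^2m(0)\|\ge ch^{1-q}$. Take the smallest $h=h_j$ for which the lower bound on the pivots is at least $\theta_2$. □

## 5 An Example with Exact Steps

Theorem 4.2 exploits the scanning order, the steps and the initial bank. We now fix all three in a standard way. Take $n=2$ and $p_{\max}=6$, so that $q=3$. We use the parameter values of [15, Section 5.1], except for $\theta_2$, $\gamma_1$ and $\Delta_0$. The relevant ones are
$$\eta_0=0,\quad\eta_1=0.2,\quad\gamma_0=\tfrac12,\quad\theta_1=10^{-3},\quad\theta_3=10,\quad\epsilon=10^{-10},\quad\Delta_{\max}=10^3\Delta_0 .$$

**Theorem 5.1.** *Assume (Aφ) and $1<\gamma_1<2^{1/4}$. Let unscreened ORBIT start from the bank $\{x_0\}=\{0\}$, take its first simplex along $e_1$ and $e_2$, always scan the newest points first, and take global minimizers of the model on the trust region as steps. For every sufficiently small $\Delta_0$ there is an $f\in C^{2,1}(\mathbb R^2)$, with bounded level sets, for which $x_k\to x_*$ and $\nabla f(x_*)=e_1$.*

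By Theorem 3.1, this cannot happen for $f\in C^3$.

*Proof.* Write $\gamma=\gamma_1$, $\xi_0=0$ and $\xi_i=\gamma^{-1}+\dots+\gamma^{-i}$ for $1\le i\le4$. We first describe the values given to the algorithm, and define $f$ at the end. Every evaluation returns $\chi_1$, except at certain iterates $c$. There it returns $\chi_1+BD^3$, where $D$ is the radius when $c$ becomes the center.

Call such an iterate *bad* if the following hold:

- The five newest points are $z_i=c+D\xi_ie_1$, $0\le i\le4$.
- Step 1.1 selects $z_1$ and a point $c+D(\sigma_1,\sigma_2)$ with $\frac13\le\sigma_2\le3$.
- Among these six points, only $c$ has a perturbed value.

The first five models equal $\chi_1$, and their steps are $-\Delta_ke_1$. We perturb the value at $x_5$, which leaves the step to it successful. Then $x_5$ is bad, with $D=\gamma^5\Delta_0$ and with $\Delta_0e_2$ as the point off the line. We show that, for small $D$, a bad iterate leads in ten iterations to another with radius $D'=\gamma^8D/4<D$.

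**The limiting model.** We first check that $\kappa\ne0$. Put $I_j=\int\|u\|^jS\,du$. The angular means of $\cos^4$, $\cos^6$, $\cos^2\sin^2$ and $\cos^4\sin^2$ are $\frac38$, $\frac5{16}$, $\frac18$ and $\frac1{16}$. Also, $\partial_1^3$ is orthogonal to derivatives of even order. Therefore
$$24\kappa=-\int\Big(u_1^4-\frac{5I_6}{6I_4}u_1^2\Big)u_2^2\,S\,du=\frac{I_6}{24}>0 .$$
Apply Lemma 4.1 with $h=D$, all $\zeta_i=0$, and $[d]=B/(\xi_1\xi_2\xi_3\xi_4)$. The number $H_{22}$ is independent of $\sigma_1$ and $\sigma_2$, and we choose $B$ so that $H_{22}=-800$. The rescaled model then tends to
$$\chi_1-A\chi_2(\chi_2-\sigma)\tag{5.1}$$
with $A=400$ and $\sigma=\sigma_2$. Since the lemma applies along every convergent sequence, the convergence is uniform for $(\sigma_1,\sigma_2)$ in compact sets with $\sigma_2\neq0$.

Consider (5.1) for $A\in\{200,400\}$ and $\sigma\in[\frac13,3]$. The point $-e_2$ does not minimize it on the unit disc, because the tangential derivative there is nonzero. Comparing with the value at $-e_2$, every minimizer satisfies
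$$A(1-\chi_2^2)+A\sigma(1+\chi_2)<-\chi_1\le(1-\chi_2^2)^{1/2}.$$
Hence $0<-\chi_1<1/A$ and $1+\chi_2<3/A^2$. The minimum is less than $-A$.

By compactness, for small $D$ the exact rescaled step lies within $0.01$ of $-e_2$, and its first component is negative and bounded away from zero. The actual decrease is then positive and less than $0.02$ times the radius, while the predicted decrease exceeds $100$ times the radius. Thus $0<\rho_k<\eta_1$. For a certified model, the step is accepted and the radius is halved.

**Two failures.** The preceding paragraph applies at $c$. It gives an iterate $\hat c$ within $0.01D$ of $c-De_2$, with radius $D/2$.

At $\hat c$, Step 1.1 selects $c$ and $z_1$, and Step 1.3 adds $z_2,z_3,z_4$. Lemma 4.1 applies again, now with $\hat c$ as the point off the line. After recentering at $\hat c$ and rescaling by $D/2$, the limit is (5.1) with $A=200$ and $\sigma$ within $0.02$ of $2$. The next iterate $b_0$ is within $0.005D$ of $\hat c-\frac12De_2$, with radius $D/4$.

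**Eight successes.** We claim that the next iterates satisfy
$$b_{i+1}=b_i-\tfrac14\gamma^iD\,(e_1+O(D)),\qquad0\le i\le7,\tag{5.2}$$
that these iterations are successful, and that the $O(D)$ term vanishes for $i\ge4$. We argue by induction on $i$.

At $b_0$, Step 1.1 selects $\hat c$ and then either $c$ or $z_1$. At $b_i$, $1\le i\le8$, it selects $b_{i-1}$. It rejects the older points $b_l$, which are within $O(D^2)$ of the line through $b_i$ and $b_{i-1}$. It then selects $\hat c$, which lies about $D/2$ from that line and less than $9$ radii from $b_i$. All these models are certified.

For $0\le i\le3$, the interpolation set consists of the six newest points. Only $c$ has a perturbed value. The other five contain two disjoint pairs:

- $\{\hat c,z_1\}$ and $\{b_0,z_2\}$ for $i=0$;
- $\{\hat c,z_1\}$ and $\{b_0,b_1\}$ for $i=1,2$;
- $\{b_0,b_1\}$ and $\{b_2,b_3\}$ for $i=3$.

The lines through these pairs stay at distance at least $D/2$ from $c$. So does a suitable line through the fifth point. Multiplying the three line equations gives a cubic $P$ in $x-c$ that vanishes at the five points and equals $BD^3$ at $c$, with $|P|=O(1)$.

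By Lemma 2.1, the Hessian of $m-\chi_1$ is $O(1)$. Its values on the certified simplex are $O(D^3)$. Hence $\nabla m=e_1+O(D)$ on the trust region. The minimizer lies on the boundary in the direction of $-\nabla m$ at that point, and $\rho_k=1+O(D)$. This proves (5.2) for $i\le3$.

For $4\le i\le7$, the interpolation set is $\{b_i,\dots,b_{i-4},\hat c\}$. All its values are unperturbed, so $m=\chi_1$ and (5.2) holds exactly.

We perturb the value at $b_8$ by $BD'^3$, which leaves the last step successful. The points $b_8,\dots,b_4$ have the required spacing, and the height of $\hat c$ above them is between $0.49D'$ and $2.1D'$. Thus $b_8$ is bad. Throughout the cycle $g_k\ge\frac12$. So the criticality step is not entered, and for small $\Delta_0$ every success multiplies the radius by $\gamma$.

**The objective.** Let $c_j$ be the bad iterates and $D_j$ their radii. The radii decrease geometrically. Hence the iterates converge to some $x_*$, and all evaluations lie in the open unit disc if $\Delta_0$ is small.

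Points evaluated before $c_j$ lie at least $D_j/\gamma$ to its right. Points evaluated after it lie at least $0.9D_j$ below it. The discs of radius $D_j/10$ about the $c_j$ are therefore disjoint and contain no other evaluated point. Let $\psi$ be smooth, supported in the disc of radius $1/10$, with $\psi(0)=1$. Then
$$f(x)=\chi_1+B\sum_jD_j^3\,\psi\Big(\frac{x-c_j}{D_j}\Big)+\max\{0,\|x\|-1\}^4$$
reproduces all the values used. As in (4.4), it is $C^{2,1}$. Its level sets are bounded, and $\nabla f(x_*)=e_1$. □

## 6 Conclusions and Perspectives

For the infinitely smooth radial functions in [15], screening can be replaced by smoothness of the objective, at the rate of one derivative per extra point. Given a bounded level set, $q$ continuous derivatives suffice for $q$ arbitrary extra points. For $n,q\ge2$, they cannot be replaced by a Lipschitz condition on the derivatives of order $q-1$. In particular, for $n\ge2$ and $\theta_2=0$, the convergence theorem of [15] under its own assumption of a Lipschitz gradient survives only for $p_{\max}\le n+2$.

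The sharpness result concerns the algorithm with all the choices that [15] permits. A particular implementation may need less smoothness. Theorem 5.1 rules this out in one case, but we do not know the threshold for newest-first scanning with exact steps and $\gamma_1=2$. It is also open whether a screening threshold that decays slightly more slowly than $\Delta_k^{q+1}$ guarantees convergence on $C^{q-1,1}$. The functions $r^\beta$ do not satisfy (Aφ) and are not covered here.
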